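\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\vb}{\bar v}

\begin{document}

\title{Budget Augmentation in Auctions with Heterogeneous Items:\\
A Tight Factor of $m$ for Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"utting, Henzinger, and Starnberger proved that an individually rational and
incentive compatible auction for two or more heterogeneous items cannot be Pareto
optimal when additive agents have budget limits. We determine the size of this
failure, measured in budget. Call an outcome \emph{$\rho$-Pareto optimal} if it is
not dominated, in expectation, by any outcome that charges each agent at most a
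$1/\rho$ fraction of his budget. For $m$ items and additive valuations, the smallest
$\rho$ that such an auction can guarantee for all budgets is \emph{exactly $m$}. The
lower bound covers randomized mechanisms and needs only two agents with public, very
unequal budgets. The matching mechanism works for any number of agents. It is
deterministic for divisible items and public budgets, and randomized for indivisible
items or private budgets. To analyze it we show that the adaptive clinching auction
for a divisible item selects an outcome in the core. Beyond additive valuations we
obtain lower bounds of $m$ for $m$ identical units with decreasing marginals and of
$2^m-1$ for submodular valuations over $m$ indivisible items. For concave valuations
over one divisible item no finite $\rho$ is possible.
\end{abstract}

\section{Introduction}
Hard budget limits make it difficult to sell goods both truthfully and efficiently.
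For a single divisible item the problem has a satisfying solution. Dobzinski et
al.~\cite{DLN} turned Ausubel's auction~\cite{Ausubel} into the ``adaptive clinching
auction'', which is individually rational, Pareto optimal, and incentive compatible
for public budgets. Bhattacharya et al.~\cite{BCMX} used randomization to extend it
to private budgets.

D\"utting et al.~\cite{DHS} examined what survives when the items are heterogeneous.
If all agents agree on the relative qualities of the items, then the items can be
sold as one bundle and the positive results carry over. If each agent has a separate
value for each item, then even randomized mechanisms fail, already for two items and
public budgets.

This impossibility result does not say how close a mechanism can come. In particular,
it leaves open whether a little extra budget would repair it. Suppose that a
mechanism may charge each agent twice his budget. Can it then find an outcome that no
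budget-feasible outcome dominates?

We show that it can for two items and cannot for three. \emph{For additive
valuations, the factor by which budgets must be enlarged equals the number of values
that each agent reports.} The positive and the negative result of~\cite{DHS}
correspond to the facts that this factor is $1$ in dimension one and is not $1$ in
dimension two.

\paragraph{Model.}
We use the model of~\cite{DHS}, with $n\ge 2$ agents, $m$ divisible or indivisible
items, private valuations, and positive budgets that are public or private. We ask for
individual rationality (IR) and incentive compatibility (IC), and in positive results
also for no positive transfers (NPT). For randomized mechanisms all utilities are
evaluated in expectation, that is, \emph{ex interim}.

Instead of enlarging the budgets available to the mechanism, we shrink those available
to the outcomes it is compared with. An outcome is \emph{$\rho$-Pareto optimal
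($\rho$-PO)} if it is not dominated by an outcome in which every agent $i$ pays at most
$b_i/\rho$, where $b_i$ is his budget. The auctioneer counts as a participant, and
$\rho=1$ is Pareto optimality (PO) ex interim.

We call additive valuations \emph{$d$-dimensional} if the items form $d$ public groups,
the relative qualities within each group are public, and each agent has one private
value per group. The single-dimensional and multi-dimensional valuations of~\cite{DHS}
are the cases $d=1$ and $d=m$.

\paragraph{Results.}
Our lower bounds apply to randomized mechanisms, hold for suitably chosen public
budgets, and do not assume NPT.

(a) For \textbf{$d$-dimensional additive} valuations no mechanism is IR, IC, and
$\rho$-PO with $\rho<d$ (Theorem~\ref{thm:lower}). The proof uses very large values,
but values polynomial in $d$ already exclude $\rho\le d/4$
(Proposition~\ref{prop:poly}).

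(b) The bound is \textbf{tight}. Giving each group a $1/d$ fraction of every budget and
selling it by the adaptive clinching auction is IR, NPT, IC, and $d$-PO
(Theorem~\ref{thm:upper}). Randomization is used only for indivisible items or private
budgets. If the comparison outcomes may also charge each agent what he currently pays,
then for $d\ge2$ no finite factor is achievable (Proposition~\ref{prop:strong}).

(c) For \textbf{non-additive} valuations we need $\rho\ge m$ for $m$ identical units
with decreasing marginals, which is tight for two agents, and $\rho\ge 2^m-1$ for
submodular valuations over $m$ indivisible items. For concave valuations over one
divisible item no finite $\rho$ works for all budgets (Theorem~\ref{thm:nonadd} and
Proposition~\ref{prop:two}). The tables of~\cite{DHS} mark randomized mechanisms for
homogeneous items and non-additive valuations as unknown. With PO understood ex
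interim, the case $\rho=1$ makes these four entries negative.

\paragraph{Related Work.}
The closest result is the impossibility theorem of~\cite{DHS}, which is the case
$\rho=1$ of (a). It followed a result of Fiat et al.~\cite{FLSS} on deterministic
mechanisms for indivisible items. We take three ideas from~\cite{DHS}: playing a poor
agent against one whose budget does not bind, the argument that rules out subsidies,
and selling proportionally valued items as a bundle. From~\cite{BCMX} we take the
description of the clinching auction, its budget monotonicity, and the use of random
payments to elicit budgets.

Impossibility results for non-additive valuations over identical items appear
in~\cite{LaviMay,CHLS,GMP}, and Le~\cite{Le} gives maximal domain results for
combinatorial auctions with budgets. These results concern exact Pareto optimality.
Quantitative work has mostly turned to a different objective, the liquid welfare of
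Dobzinski and Paes Leme~\cite{DPL}; see also~\cite{LuXiao}. We keep Pareto dominance
and augment a resource, in the spirit of Bulow and Klemperer~\cite{BK}. We do not know
of earlier bounds on the budget augmentation that Pareto optimality requires.

Without budgets, Ausubel and Milgrom~\cite{AM} showed that the Vickrey outcome lies in
the core when goods are substitutes. Theorem~\ref{thm:core} is a counterpart for one
divisible item and agents with budgets.

\paragraph{Overview.}
Table~\ref{tab:overview} lists the bounds on the smallest $\rho$ for which there are IR,
IC, and $\rho$-PO mechanisms for all budgets. Entries without a citation are proved
here.

\begin{table}[ht]
\centering\small
\caption{Budget Augmentation Needed by Randomized Mechanisms}
\label{tab:overview}
\begin{tabular}{lcc}
\hline
valuations & lower bound & upper bound\\
\hline
additive, single-dimensional & $1$ (trivial) & $1$ \cite{DHS}\\
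additive, $d$-dimensional & $d$ & $d$\\
additive, unrestricted, $m$ items & $m$ & $m$\\
decreasing marginals, $m$ identical units & $m$ & $m$ for two agents\\
submodular, $m$ indivisible items & $2^m-1$ & ?\\
concave, one divisible item & $\infty$ & --\\
\hline
\end{tabular}
\end{table}

\paragraph{Techniques.}
The proofs rest on three ideas.

(a) The contradiction in~\cite{DHS} comes from a single small misreport. We instead
integrate the incentive constraints of the rich agent along two long paths that lead
to values of order $T$. On the first path his values rise one at a time, in an order
that makes the poor agent compete for each item in turn. This competition costs the
rich agent about $(d-1)\ln T$ or more. On the second path his values rise together.
The poor agent can spend his money only once, so the cost is about $(\rho-1)\ln T$ or
less.

(b) Pareto optimality on each item does not suffice to analyze the mechanism, because an
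agent may accept a loss on one item in return for a gain on another. We prove that the
clinching outcome cannot be improved even if the agents who lose need not be
compensated. This stronger property can be summed over the items.

(c) The lower bound uses only two narrow cones of valuations and one chain of
allocations. We call this structure a \emph{ladder}. Identical units contain a ladder,
and submodular valuations contain one with a step for every non-empty bundle.

\section{Problem Statement}
Let $N$ be the set of agents and $M$ the set of items. Agent $i$ has a budget $b_i>0$
and a monotone valuation for his own bundle that is zero on the empty bundle. Items
may remain unsold. An \emph{outcome} is a lottery, possibly degenerate, over
allocations and payments. We write $p_i$ for the expected payment of agent $i$. His
utility $u_i$ is his expected value minus $p_i$, unless he is charged more than $b_i$
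with positive probability, in which case it is $-\infty$. The auctioneer's utility is
$\sum_i p_i$. One outcome \emph{dominates} another if no agent and not the auctioneer
is worse off in it, and at least one of them is better off.

A mechanism maps reports to outcomes. Agents report their valuations and, if budgets
are private, their budgets. We consider the following properties.

(a) \emph{IR}: $u_i\ge0$ for all $i$, and $\sum_i p_i\ge 0$.
(b) \emph{$\rho$-PO}, for $\rho\ge1$: the outcome is not dominated by any outcome that
charges each agent $i$ at most $b_i/\rho$. As in~\cite{DHS}, payments in the comparison
outcome may be negative.
(c) \emph{NPT}: no realized payment is negative.
(d) \emph{IC}: whatever the others report, a truthful report maximizes an agent's
utility.

Properties (a)--(c) must hold at every profile, with respect to the reported types.
Note that $\rho$-PO is a resource augmentation guarantee: the mechanism may use the
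full budgets, so its outcome need not be one of the comparison outcomes.

For $d$-dimensional additive valuations, $M$ is partitioned into non-empty groups
$M_1,\dots,M_d$ and item $\ell$ has a public quality $\alpha_\ell>0$. An agent who
receives the fraction $a_\ell$ of each item $\ell$ has the \emph{share}
$\sum_{\ell\in M_j}\alpha_\ell a_\ell/\sum_{\ell\in M_j}\alpha_\ell$ of group $j$. Agent
$i$ has private values $v_{i,1},\dots,v_{i,d}\ge0$, and expected shares $x_{i,j}$ are
worth $\sum_j v_{i,j}x_{i,j}$ to him. Every outcome satisfies $\sum_i x_{i,j}\le1$.
Conversely, all such shares can be realized. For divisible items, give agent $i$ the
fraction $x_{i,j}$ of every item in $M_j$. For indivisible items, give him all of $M_j$
with probability $x_{i,j}$.

\section{Additive Valuations}\label{sec:additive}
In this section we show that the best factor for $d$-dimensional valuations is $d$. We
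first isolate the structure that the lower bound needs and derive four consequences of
IR, IC, and $\rho$-PO. We then prove the lower bound, and afterwards the core property
that yields the matching mechanism. Proofs omitted here are in the appendix.

\paragraph{Ladders.}
Let $e_1,\dots,e_d$ be the unit vectors of $\reals^d$, let $\one$ be their sum, and
define the convex cones
\[
V=\Big\{v\in\reals_{\ge0}^d : v_j\ge\sum_{k>j}v_k\ \text{for all } j\Big\},\qquad
W=\Big\{w\in\reals_{\ge0}^d : w_j\ge\sum_{k<j}w_k\ \text{for all } j\Big\}.
\]
A \emph{prefix vector} is a vector $e_1+\dots+e_{j-1}+\xi e_j$ with $1\le j\le d$ and
$\xi\in[0,1]$. A class of valuations has a \emph{ladder of length $d$} if there are maps
$x(\cdot)$ and $z(\cdot)$ from bundles to $[0,1]^d$ with three properties.
\begin{itemize}
\item[(L1)] $x(A)\le z(B)$ whenever $A$ and $B$ can be allocated at the same time.
\item[(L2)] For all $v\in V$ and $w\in W$, the functions $A\mapsto v\cdot x(A)$ and
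$B\mapsto w\cdot(\one-z(B))$ belong to the class.
\item[(L3)] For every prefix vector $y$ there is a lottery over feasible pairs $(A,B)$
under which $x(A)$ and $z(B)$ both have expectation $y$.
\end{itemize}
The class of $d$-dimensional additive valuations has a ladder of length $d$: let
$x_j(A)$ be the share of group $j$ contained in $A$, and let $z_j(B)$ be the share of
group $j$ \emph{not} contained in $B$. The reader may keep this case in mind and think
of the steps of the ladder as items.

\paragraph{Consequences of IR, IC, and $\rho$-PO.}
Fix a ladder of length $d\ge2$, a number $\rho\ge1$, and a parameter $T>2\rho$. We use
the public budgets
\[
b_1=\rho\qquad\text{and}\qquad b_2=\rho\,2^{d+1}T .
\]
Agent 1 has a valuation $v\cdot x(\cdot)$ with $v\in V$. Agent 2 has a valuation
$w\cdot(\one-z(\cdot))$ with $w$ in the convex set
$W_T=\{w\in W: w\cdot\one\le 2^{d+1}T\}$. Any further agents have the zero valuation and
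arbitrary budgets. Thus a comparison outcome may charge agent 1 up to $1$, and agent 2
up to his entire value.

Suppose that a mechanism is IR, IC, and $\rho$-PO for these budgets. We write $x(v,w)$
and $z(v,w)$ for the expectations of $x(A)$ and $z(B)$, where $A$ and $B$ are the
bundles of agents 1 and 2, and we drop the arguments when they are clear. By IR no
report leads to a charge above a budget, so utilities are quasi-linear in the outcome
of every report. By IR the further agents pay at most zero. Hence
\[
x\le z,\quad u_1=v\cdot x-p_1\ge0,\quad u_2=w\cdot(\one-z)-p_2\ge0,\quad
p_1\le\rho,\quad p_1+p_2\ge0 .
\]

The first lemma is our only direct use of $\rho$-PO. It says that the auctioneer cannot
profit from switching to a prefix allocation and adjusting the payments so that no
agent loses.

\begin{lemma}\label{lem:trade}
For all $v\in V$, $w\in W_T$, and prefix vectors $y$,
\begin{equation}\label{eq:trade}
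\min\{1,\;v\cdot y-u_1\}-w\cdot y\;\le\;p_1-w\cdot z .
\end{equation}
In particular, $w\cdot z\le v\cdot x$.
\end{lemma}

Next, agent 1 receives no subsidy, and he cannot obtain more of the first item than his
budget buys at the price $w_1$.

\begin{lemma}\label{lem:price}
For all $v\in V$ and $w\in W_T$ we have $p_1\ge0$ and $w_1x_1\le\rho$.
\end{lemma}

Now we fix a type $\vb\in V$ of agent 1 that cares far more about each item than about
all later ones:
\[
\vb_j=T\Big(1+\sum_{k>j}\vb_k\Big)\qquad\text{for } j=d,d-1,\dots,1 .
\]
Consider the first item $j$ that agent 2 values. By hiding his interest in the later
items, agent 1 can secure one unit of money's worth of item $j$. So he must receive
almost as much when he is truthful.

\begin{lemma}\label{lem:first}
If $w\in W_T$ satisfies $w_1=\dots=w_{j-1}=0$ and $1\le w_j<T$, then
$z_j(\vb,w)\ge 1/w_j-1/T$.
\end{lemma}

On the other hand, suppose that agent 1 cannot afford all of the first item. Then he
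would give up everything else for slightly more of it. So the other items can be
withheld from agent 2 only to the extent that the payment of agent 1 exceeds $1$.

\begin{lemma}\label{lem:rest}
If $w\in W_T$ satisfies $w_1=2\rho$, then
$\sum_{j\ge2}w_jz_j(\vb,w)\le\rho-1+2\rho/T$.
\end{lemma}

\paragraph{Lower Bound for Randomized Mechanisms.}
Lemmas~\ref{lem:first} and~\ref{lem:rest} concern different types of agent 2. His
incentive constraints link them.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $1\le\rho<d$. If a class of valuations has a ladder of length $d$, then
there are public budgets for which no deterministic or randomized mechanism is IR, IC,
and $\rho$-PO. In particular, this holds for $d$-dimensional additive valuations over
divisible or indivisible items.
\end{theorem}
\begin{proof}
Suppose that such a mechanism exists for the budgets above. We show that $T$ is bounded
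in terms of $d$ and $\rho$. Let agent 1 report $\vb$, write $z(w)=z(\vb,w)$, and define
on $W_T$
\[
D(w)=w\cdot\one-u_2(\vb,w)=w\cdot z(w)+p_2(\vb,w).
\]
This is what agent 2 loses compared with receiving everything for free. Since
$p_2\ge-p_1\ge-\rho$ and $u_2\ge0$, we have $-\rho\le D(w)\le w\cdot\one$. Type $w'$
does not gain by reporting $w$, so
\[
D(w')\le D(w)+(w'-w)\cdot z(w)\qquad\text{for all } w,w'\in W_T .
\]
Because $z(w)\in[0,1]^d$, the function $D$ is non-decreasing, Lipschitz, and concave,
with supergradient $z(w)$ at $w$. This gives the usual envelope formula
(cf.~\cite{Rochet}): the change of $D$ along a segment in $W_T$ is the line integral of
$z$. Let $g=(0,2^2,2^3,\dots,2^d)$.

\emph{First path.} Start at $0$. For $j=d,d-1,\dots,2$ in this order, raise coordinate
$j$ from $0$ to $2^jT$. The path ends at $Tg$. Its points have the form
$(0,\dots,0,t,2^{j+1}T,\dots,2^dT)$ with $0\le t\le2^jT$ and lie in $W_T$. While
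coordinate $j$ rises we use Lemma~\ref{lem:first} for $1\le t<T$, and $z_j\ge0$
otherwise. We obtain
\begin{equation}\label{eq:path1}
D(Tg)\ \ge\ -\rho+(d-1)\int_1^T\Big(\frac1t-\frac1T\Big)\,\mathrm{d}t
\ \ge\ -\rho+(d-1)(\ln T-1).
\end{equation}

\emph{Second path.} Let $w(\sigma)=2\rho e_1+\sigma g$ for $\rho\le\sigma\le T$. For
$2\le j\le d+1$ the first $j-1$ coordinates sum to $2\rho+(2^j-4)\sigma\le2^j\sigma$.
Hence $w(\sigma)\in W_T$ and $D(w(\rho))\le2^{d+1}\rho$. By Lemma~\ref{lem:rest},
$g\cdot z(w(\sigma))\le(\rho-1+2\rho/T)/\sigma$. Integrating, and using $\rho\ge1$, we
obtain
\begin{equation}\label{eq:path2}
D(w(T))\ \le\ 2^{d+1}\rho+\Big(\rho-1+\frac{2\rho}{T}\Big)\ln T .
\end{equation}

Since $Tg\le w(T)$, we have $D(Tg)\le D(w(T))$. Combining \eqref{eq:path1} and
\eqref{eq:path2} with $(\ln T)/T\le1/2$ gives
\begin{equation}\label{eq:final}
(d-\rho)\ln T\ \le\ d+(2^{d+1}+2)\rho .
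\end{equation}
As $\rho<d$, this fails for large $T$. For such a $T$ no mechanism exists.
\end{proof}

Very large values are needed only for the exact constant. A linear bound already holds
for values of polynomial size.

\begin{proposition}\label{prop:poly}
Let $1\le\rho\le d/4$. For $d$-dimensional additive valuations with all values in
$[0,100d^2]$ and public budgets $b_1=\rho$ and $b_2=100\rho d^3$, no mechanism is IR,
IC, and $\rho$-PO.
\end{proposition}

One might prefer a stronger relaxation, in which the outcome is exactly PO for some
budgets between $b_i/\rho$ and $b_i$ that it respects. The same proof excludes this for
every $\rho$, even if these budgets may depend on the reports.

\begin{proposition}\label{prop:strong}
Let $d\ge2$ and $\rho\ge1$. For $d$-dimensional additive valuations there are public
budgets for which every IR and IC mechanism has an outcome that is dominated by an
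outcome charging each agent $i$ at most $\max\{p_i,b_i/\rho\}$.
\end{proposition}

\paragraph{The Clinching Auction and the Core.}
We turn to the upper bound and first consider one divisible item, with values $v_i$
and budgets $\beta_i>0$. Agents with value zero do not participate, and a sole
participant receives the item for free. Otherwise we run the adaptive clinching
auction, which has the following known properties. See Section~3 and Theorem~2.3 of the
arXiv version of~\cite{BCMX}, in particular Theorem~3.2, Lemma~3.3 and its proof, and
Lemmas~3.4 and~3.5.

\begin{proposition}[\cite{DLN,BCMX}]\label{prop:clinch}
The adaptive clinching auction for a divisible item is IR, NPT, and IC for public
budgets, and the utility of a truthful agent is non-decreasing in his budget. With at
least two participants, it runs during a time interval $[0,f]$ with a continuous,
non-decreasing unit price $\pi(\tau)$. Let $S(\tau)$ be the remaining supply and
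$\beta_k(\tau)$ the unspent budget of agent $k$ at time $\tau$.
\begin{itemize}
\item[(a)] The whole item is sold. Each piece is sold at the current price, which is
positive and at most the buyer's value.
\item[(b)] If agent $i$ buys before time $f$, then he starts clinching at a time
$\tau_i<f$ with $\pi(\tau_i)>0$ and buys nothing earlier. For all $\tau\in[\tau_i,f)$ we
have $v_i>\pi(\tau)$ and, unless $\pi(\tau)$ equals some agent's value,
\[
\pi(\tau)S(\tau)=\sum_{k\ne i:\ v_k>\pi(\tau)}\beta_k(\tau).
\]
\item[(c)] Every agent $i$ with $v_i>\pi(f)$ pays $\beta_i$ in total.
\end{itemize}
\end{proposition}

Let $(x,p)$ be the outcome of this auction and let $u_i=v_ix_i-p_i$. For another
allocation $x'$, the most that agent $i$ can pay without losing utility is
$\min\{\beta_i,v_ix_i'-u_i\}$. Pareto optimality bounds the sum of these amounts by the
revenue. We show that the bound still holds after the negative terms are dropped. In
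other words, the outcome is in the \emph{core}: no set of agents can improve on it
together with the auctioneer. We write $a^+=\max\{a,0\}$.

\begin{theorem}\label{thm:core}
Let $(x,p)$ be the outcome of the adaptive clinching auction for a divisible item, let
$x'$ be any allocation of the item, and let $t_i=(v_ix'_i-u_i)^+$. Then
\[
\sum_{i\in N}\min\{\beta_i,t_i\}\le\sum_{i\in N}p_i ,
\]
and the inequality is strict if $t_i>\beta_i$ for some $i$.
\end{theorem}
\begin{proof}
With fewer than two participants all $t_i$ and $p_i$ are zero, so assume that there are
at least two. Let $K=\{k:t_k>0\}$, and call the other agents \emph{outsiders}. Put
$r_k=\beta_k-p_k\ge0$ and $\delta_k=x'_k-x_k$. For $k\in K$ we have $v_k>0$ and
$\min\{\beta_k,t_k\}=p_k+\min\{r_k,v_k\delta_k\}$. So we must show that
\begin{equation}\label{eq:goal}
\sum_{k\in K}\min\{r_k,v_k\delta_k\}\le\sum_{i\notin K}p_i ,
\end{equation}
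with strict inequality if $v_k\delta_k>r_k$ for some $k\in K$.

If some outsider buys before time $f$, let $o$ be such an outsider with the smallest
$\tau_o$, and let $q=\pi(\tau_o)$. Otherwise let $q=\pi(f)$. In both cases
$0<q\le\pi(f)$, and $p_i\ge qx_i$ for every outsider $i$.

\emph{Step 1.} We claim that every $k\in K$ satisfies
\begin{equation}\label{eq:step1}
\min\{r_k,v_k\delta_k\}\le q\delta_k+(1-q/v_k)^+\,r_k ,
\end{equation}
with strict inequality if $v_k\delta_k>r_k$. If $v_k\ge q$, then the right side is a
convex combination of $v_k\delta_k$ and $r_k$ with the positive weight $q/v_k$ on
$v_k\delta_k$, and the claim follows. If $v_k<q$, then $x_k=0$, because by (a) and (b)
every buyer has value at least $\pi(f)$. Hence $\delta_k\ge0$, and the right side is
$q\delta_k\ge v_k\delta_k$. Again the claim follows.

\emph{Step 2.} We claim that
\begin{equation}\label{eq:step2}
\sum_{k\in K}(1-q/v_k)^+\,r_k\le\sum_{i\notin K}(p_i-qx_i).
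\end{equation}
All terms on the right are non-negative. If $q=\pi(f)$, then the left side is zero by
(c). So let $q<\pi(f)$, in which case $o$ is defined. Let $P(s)$ be the amount that $o$
pays at unit prices of at least $s$. Take $s\in(q,\pi(f))$ different from all values,
and a time $\tau\in(\tau_o,f)$ with $\pi(\tau)=s$. By (a), the supply $S(\tau)$ is
later sold at prices of at least $s$ to agents with values above $s$. Together with (b)
this gives
\[
\sum_{k:\ v_k>s}\big(\beta_k(\tau)-r_k\big)\ \ge\ sS(\tau)\ =
\sum_{k\ne o:\ v_k>s}\beta_k(\tau).
\]
Since $v_o>s$ and $o\notin K$, rearranging yields
\[
\sum_{k\in K:\ v_k>s}r_k\ \le\ \beta_o(\tau)-r_o\ \le\ P(s).
\]
For $s\ge\pi(f)$ the sum on the left is zero by (c). So it is at most $P(s)$ for all but
finitely many $s>q$. We multiply by $q/s^2$ and integrate over $s>q$, using
$\int_q^a q s^{-2}\,\mathrm{d}s=1-q/a$. On the left we obtain the left side of
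\eqref{eq:step2}. On the right, each unit of money that $o$ spends at a price $a\ge q$
contributes $1-q/a$, and it buys the quantity $1/a$. So the integral is $p_o-qx_o$.
This proves \eqref{eq:step2}.

\emph{Step 3.} The whole item is sold, so
$\sum_{k\in K}\delta_k\le1-\sum_{k\in K}x_k=\sum_{i\notin K}x_i$. Summing
\eqref{eq:step1} over $K$ and applying \eqref{eq:step2} gives \eqref{eq:goal}, including
the statement on strictness.
\end{proof}

\paragraph{Matching Mechanisms for Divisible and Indivisible Items.}
The mechanism for $d$-dimensional valuations has three steps.
(a) For each group $j$, run the single-item auction above with values $v_{i,j}$ and
budgets $\beta_i=b_i/d$. Let $x_{i,j}$ and $p_{i,j}$ be the resulting shares and
payments.
(b) Realize the shares as described in Section~2.
(c) Let $p_i=\sum_jp_{i,j}\le b_i$. If budgets are public, charge $p_i$. If they are
private, follow~\cite{BCMX} and charge the reported budget $b_i$ with probability
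$p_i/b_i$, and nothing otherwise.

\begin{theorem}\label{thm:upper}
For $d$-dimensional additive valuations, any number of agents, divisible or indivisible
items, and public or private budgets, this mechanism is IR, NPT, IC, and $d$-PO. For
divisible items and public budgets it is deterministic.
\end{theorem}
\begin{proof}
The utility of agent $i$ is the sum of his utilities $u_{i,j}=v_{i,j}x_{i,j}-p_{i,j}$ in
the $d$ auctions. So Proposition~\ref{prop:clinch} gives IR, NPT, and IC for public
budgets.

Now let budgets be private. If an agent reports at most his true budget, then in each
auction his utility does not decrease when he first corrects his value and then his
budget. If he reports a larger budget and $p_i>0$, then his utility is $-\infty$. If he
reports a larger budget and $p_i=0$, then by Proposition~\ref{prop:clinch}(a) he
receives only groups for which nobody else reports a positive value. A truthful report
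gives him for free all such groups that he values, and non-negative utility from the
others. This proves IC.

For $d$-PO, consider an outcome with expected shares $x'_{i,j}$ and payments
$p'_i\le\beta_i$ in which neither an agent nor the auctioneer is worse off. Let
$t_{i,j}=(v_{i,j}x'_{i,j}-u_{i,j})^+$. Then
\begin{equation}\label{eq:agent}
p'_i\le\sum_j(v_{i,j}x'_{i,j}-u_{i,j})\le\sum_jt_{i,j},
\end{equation}
where the first inequality is strict if agent $i$ is better off. Hence
$p'_i\le\min\{\beta_i,\sum_jt_{i,j}\}\le\sum_j\min\{\beta_i,t_{i,j}\}$. Applying
Theorem~\ref{thm:core} to each group, we get
\[
\sum_ip_i\le\sum_ip'_i\le\sum_j\sum_i\min\{\beta_i,t_{i,j}\}
\le\sum_j\sum_ip_{i,j}=\sum_ip_i .
\]
So equality holds throughout, and the auctioneer is not better off. By the strictness
in Theorem~\ref{thm:core}, $t_{i,j}\le\beta_i$ for all $i$ and $j$. Therefore
$p'_i=\sum_j\min\{\beta_i,t_{i,j}\}=\sum_jt_{i,j}$ for all $i$. By \eqref{eq:agent} no
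agent is better off either.
\end{proof}

\section{Non-Additive Valuations}
In this section we apply Theorem~\ref{thm:lower} to three classes of valuations without
complementarities. The vectors in $V$ are non-increasing and those in $W$ are
non-decreasing. If agent 1 takes steps from one end of the ladder and agent 2 from the
other, then both have decreasing marginal values. The rapid decrease required in the
two cones also lets us arrange all bundles of heterogeneous items on one ladder.

\begin{theorem}\label{thm:nonadd}
Let $n\ge2$ and $\rho\ge1$. In each of the following cases there are public budgets for
which no deterministic or randomized mechanism is IR, IC, and $\rho$-PO:
\begin{itemize}
\item[(a)] $m$ identical indivisible units, decreasing marginal values, and $\rho<m$;
\item[(b)] one divisible item, monotone concave valuations, and any $\rho$;
\item[(c)] $m$ indivisible items, monotone submodular valuations, and $\rho<2^m-1$.
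\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower} it suffices to exhibit a ladder of length $d>\rho$.

(a) Let $d=m$. A bundle is a number of units. Let $x_j(A)$ be the indicator of
$A\ge j$, and let $z_j(B)$ be the indicator of $m-B\ge j$. Property (L1) follows from
$A\le m-B$. The two functions in (L2) have the marginal values $v_1\ge\dots\ge v_m$ and
$w_m\ge\dots\ge w_1$. For (L3), let $A=j$ with probability $\xi$ and $A=j-1$ otherwise,
and let $B=m-A$.

(b) Take any integer $d>\rho$. A bundle is a number in $[0,1]$. Let
$x_j(A)=\min\{1,(dA-j+1)^+\}$ and $z(B)=x(1-B)$. Property (L1) holds because $x$ is
monotone. The two functions in (L2) vanish at $0$ and are piecewise linear, with the
successive slopes $dv_1\ge\dots\ge dv_d$ and $dw_d\ge\dots\ge dw_1$. For (L3), let
$A=(j-1+\xi)/d$ and $B=1-A$.

(c) Let $d=2^m-1$. List the subsets of $M$ as $S_0=\emptyset,S_1,\dots,S_d=M$ in order
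of non-decreasing size, and let $r(S_j)=j$. Then $A\subsetneq A'$ implies $r(A)<r(A')$.
Let $x_j(A)$ be the indicator of $r(A)\ge j$, and let $z(B)=x(M\setminus B)$. Property
(L1) follows from $A\subseteq M\setminus B$. For (L3), let $A=S_j$ with probability
$\xi$ and $A=S_{j-1}$ otherwise, and let $B=M\setminus A$.

For (L2), the function $F(A)=\sum_{j\le r(A)}v_j$ is monotone and $F(\emptyset)=0$. The
submodular inequality is trivial for nested sets. If $A$ and $A'$ are not nested and
$r(A)<r(A')$, then $r(A\cap A')<r(A)$, and so
\[
F(A)-F(A\cap A')\ \ge\ v_{r(A)}\ \ge\sum_{k>r(A)}v_k\ \ge\ F(A\cup A')-F(A').
\]
Thus $F$ is submodular. The function $B\mapsto\sum_{j>r(M\setminus B)}w_j$ has the same
form, with the reversed vector $(w_d,\dots,w_1)\in V$ and the rank $d-r(M\setminus B)$,
which also increases strictly with inclusion.
\end{proof}

For two agents the bound in (a) cannot be raised, because the mechanism of
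Section~\ref{sec:additive} can be run on the steps of the ladder.

\begin{proposition}\label{prop:two}
For two agents with public budgets and decreasing marginal values for $m$ identical
units, there is a randomized mechanism that is IR, NPT, IC, and $m$-PO.
\end{proposition}

\section{Conclusion and Future Work}
We measured the conflict between IR, IC, and PO by the budget augmentation that removes
it. For $d$-dimensional additive valuations the answer is exactly $d$. In the worst
case, then, no mechanism improves on splitting each budget evenly before the bids are
known. Three questions remain. (a) Our hard instances have one poor and one very rich
agent. What is the best factor when all budgets are equal? (b) Does the factor $m$
suffice for $m$ identical units with decreasing marginals and more than two agents?
(c) Does any finite factor suffice for submodular valuations over $m$ items?

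\appendix

\section{Proof of Lemma~\ref{lem:trade}}
Take the lottery that (L3) provides for $y$, and charge
\[
p'_1=\min\{1,\;v\cdot y-u_1\},\qquad p'_2=w\cdot(\one-y)-u_2 .
\]
Any further agent receives nothing and keeps his expected payment, which is at most
zero. No agent is worse off. Moreover $p'_1\le1=b_1/\rho$ and
$p'_2\le w\cdot\one\le b_2/\rho$. By $\rho$-PO the auctioneer is not better off, so
$p'_1+p'_2\le p_1+p_2$. Since $p'_2-p_2=w\cdot z-w\cdot y$, this is \eqref{eq:trade}.
For $y=0$ it reads $-u_1\le p_1-w\cdot z$, that is, $w\cdot z\le v\cdot x$. \qed

\section{Proof of Lemma~\ref{lem:price}}
Let agent 1 report $0$, and let $0<\varepsilon\le1$. Lemma~\ref{lem:trade} at the
profile $(0,\varepsilon w)$ gives $w\cdot z(0,\varepsilon w)=0$. So agent 2 with type
$w$ obtains the value $w\cdot\one$ from each report $\varepsilon w$, including the
truthful one. By IC and IR,
\[
p_2(0,w)\le p_2(0,\varepsilon w)\le\varepsilon\,w\cdot\one .
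\]
Hence $p_2(0,w)\le0$, and so $p_1(0,w)\ge0$. Agent 1 with type $0$ does not gain by
reporting $v$, so $p_1(v,w)\ge p_1(0,w)\ge0$.

For the second claim assume $w_1>0$, and let $0<s<w_1$. At the profile $(se_1,w)$,
Lemma~\ref{lem:trade} gives $w_1x_1\le w\cdot z\le sx_1$, so $x_1=0$. Thus type $se_1$
has utility $-p_1\le0$. This type does not gain by reporting $v$, so
$s\,x_1(v,w)\le p_1(v,w)\le\rho$. Now let $s$ tend to $w_1$. \qed

\section{Proof of Lemma~\ref{lem:first}}
Let $h=(\vb_1,\dots,\vb_{j-1},0,\dots,0)$ and $H=h\cdot\one$. Fix $s$ with
$w_j<s\le T$, and let $v^s=h+se_j$. Since $s\le T\le\vb_j$, both $h$ and $v^s$ lie in
$V$, and $v^s\le\vb$. Agent 2 reports $w$ throughout.

(a) \emph{We show that $u_1(v^s,w)\ge H$.} Take $0<\varepsilon\le1$ with
$\varepsilon H\le1$. Apply \eqref{eq:trade} at the profile $(\varepsilon h,w)$ with
$y=e_1+\dots+e_{j-1}$. Here $w\cdot y=0$ and $\varepsilon H-u_1\le1$, so
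$\varepsilon H\le u_1+p_1=\varepsilon h\cdot x$. Hence the report $\varepsilon h$ yields
$h\cdot x=H$, and by IR it costs at most $\varepsilon H$. Type $v^s\ge h$ can make this
report, so $u_1(v^s,w)\ge H-\varepsilon H$. Let $\varepsilon$ tend to $0$.

(b) \emph{We show that $x_j(v^s,w)\ge1/s$.} Apply \eqref{eq:trade} at the profile
$(v^s,w)$ with $y=e_1+\dots+e_{j-1}+e_j/s$, which is a prefix vector because $s>1$. By
(a), $v^s\cdot y-u_1=H+1-u_1\le1$. Therefore
\[
H+1-\frac{w_j}{s}\ \le\ u_1+p_1-w\cdot z\ =\ v^s\cdot x-w\cdot z\ \le\ H+(s-w_j)x_j .
\]
Subtracting $H$ and dividing by $s-w_j>0$ gives the claim.

(c) \emph{We bound $x_j(\vb,w)$.} Type $\vb$ can report $v^s$. By (a) and (b),
\[
u_1(\vb,w)\ \ge\ u_1(v^s,w)+(\vb-v^s)\cdot x(v^s,w)\ \ge\ H+\frac{\vb_j}{s}-1 .
\]
At the profile $(\vb,w)$ we also have $u_1\le\vb\cdot x$, because $p_1\ge0$ by
Lemma~\ref{lem:price}. The first $j-1$ terms of $\vb\cdot x$ sum to at most $H$. So at
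this profile
\begin{equation}\label{eq:share}
\vb_jx_j+\sum_{k>j}\vb_kx_k\ \ge\ \frac{\vb_j}{s}-1 .
\end{equation}
By the definition of $\vb$,
\[
z_j\ \ge\ x_j\ \ge\ \frac1s-\frac{1+\sum_{k>j}\vb_k}{\vb_j}\ =\ \frac1s-\frac1T .
\]
Let $s$ tend to $w_j$. \qed

\section{Proof of Lemma~\ref{lem:rest}}
Consider the profile $(\vb,w)$. By Lemma~\ref{lem:price}, $x_1\le1/2$. Since $T>2$, the
vector $y=(x_1+1/T)e_1$ is a prefix vector. It satisfies
\begin{equation}\label{eq:swap}
\vb\cdot y=\vb_1x_1+1+\sum_{k>1}\vb_k\ \ge\ \vb\cdot x+1=u_1+p_1+1 .
\end{equation}
As $p_1\ge0$, the minimum in \eqref{eq:trade} equals $1$. Hence
$w\cdot z\le p_1-1+w_1x_1+w_1/T$. The claim follows from $z_1\ge x_1$, $p_1\le\rho$, and
$w_1=2\rho$. \qed

\section{Proof of Proposition~\ref{prop:poly}}
Let $T=100d^2$, and let both $v$ and $w$ range over $[0,T]^d$. As before, $x$ lists the
expected shares of agent 1 and $\one-z$ those of agent 2, and any further agents have
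the zero valuation. Suppose that a mechanism exists. Every $y\in[0,1]^d$ can be realized
with $x=z=y$, and $w\cdot\one\le dT=b_2/\rho$. So the proof of Lemma~\ref{lem:trade}
gives \eqref{eq:trade} for all $y\in[0,1]^d$. The proof that $p_1\ge0$ is unchanged.

Let $0<\varepsilon<1$. At the profile $((1-\varepsilon)w,w)$ we have
$w\cdot x\le w\cdot z\le(1-\varepsilon)w\cdot x$. So $w\cdot x=0$, and type
$(1-\varepsilon)w$ has utility at most zero. This type does not gain by reporting $v$.
Letting $\varepsilon$ tend to $0$, we get $w\cdot x\le p_1\le\rho$ at every profile
$(v,w)$. Then \eqref{eq:trade} with $y=x$ gives $w\cdot z\le2\rho\le d/2$ at every
profile.

Now let $\vb=T\one$, and define $D$ on $[0,T]^d$ as in the proof of
Theorem~\ref{thm:lower}. Integrating along $\sigma\one$ for $1\le\sigma\le T$ gives
\[
D(T\one)\ \le\ D(\one)+\frac d2\ln T\ \le\ d+\frac d2\ln T .
\]
Next consider $w=(0,\dots,0,t,T,\dots,T)$, with $t\in[1,T)$ in position $j$. The
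derivation of \eqref{eq:share} applies unchanged, since all types used in it lie in
$[0,T]^d$. Here $\sum_{k>j}\vb_kx_k\le w\cdot x\le\rho$. Letting $s$ tend to $t$, we get
$z_j\ge1/t-(\rho+1)/T\ge1/t-d/T$. Raise the coordinates $d,d-1,\dots,1$ from $0$ to $T$
one after the other, and use this bound for $1\le t\le T/d$. This gives
\[
D(T\one)\ \ge\ -\rho+d\big(\ln(T/d)-1\big).
\]
Together with $\rho\le d/4$, the two bounds imply $\frac12\ln T-\ln d\le 9/4$. But the
left side equals $\ln10>2.3$, a contradiction. \qed

\section{Proof of Proposition~\ref{prop:strong}}
Use the budgets $b_1=\rho$ and $b_2=\rho2^{d+1}T$, and suppose that an IR and IC
mechanism is never dominated in the stated way. Then it is $\rho$-PO. So
Lemmas~\ref{lem:trade}--\ref{lem:rest} and inequality \eqref{eq:path1} hold, as none of
them uses $\rho<d$.

In the situation of Lemma~\ref{lem:rest}, consider the outcome that realizes
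$y=(x_1+1/T)e_1$, charges agent 1 the unchanged amount $p_1$, and treats the other
agents as in the proof of Lemma~\ref{lem:trade}. This outcome is now an admissible
comparison, and by \eqref{eq:swap} no agent is worse off in it. So its revenue is not
higher, which means that $w\cdot z\le w\cdot y$. Hence
$\sum_{j\ge2}w_jz_j\le2\rho/T$. The term $\rho-1$ therefore disappears from
\eqref{eq:path2}, and \eqref{eq:final} becomes $(d-1)\ln T\le d+(2^{d+1}+2)\rho$. This
fails for large $T$. \qed

\section{Proof of Proposition~\ref{prop:two}}
Let $v_1\ge\dots\ge v_m$ be the marginal values of agent 1, and let
$w_m\ge\dots\ge w_1$ be those of agent 2. Run the mechanism of Theorem~\ref{thm:upper}
on $m$ virtual divisible items, where item $j$ has the values $v_j$ and $w_j$. If both
values are zero, give the item to agent 1 for free. This convention changes no utility
of a truthful agent and preserves IC.

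All $m$ auctions use the same budgets. So the shares of item $j$ are
$x_j=\varphi(v_j,w_j)$ and $1-x_j$, for one function $\varphi$. By IC each agent's
share is non-decreasing in his own value. Hence $\varphi$ is non-decreasing in its first
argument and non-increasing in its second, and $x_1\ge\dots\ge x_m$. Draw $U$ uniformly
from $(0,1)$, give agent 1 exactly $|\{j:x_j\ge U\}|$ units, and give agent 2 the rest.
Keep the payments. Agent 1 receives at least $j$ units with probability $x_j$. So,
whatever their true marginal values are, both agents have the same expected values as
in the virtual allocation. This gives IR, NPT, and IC.

Finally, any lottery over allocations of the units defines expected vectors $x'\le z'$
as in the proof of Theorem~\ref{thm:nonadd}(a). Then $(x',\one-z')$ is a feasible
allocation of the virtual items with the same values. So a dominating outcome with
payments of at most $b_i/m$ would contradict Theorem~\ref{thm:upper}. \qed

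\end{document}
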